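# ASYNCHRONOUS RATIONAL SECRET SHARING WITH SMALL ERROR AND EXACT RESILIENCE TO ALL UNAUTHORIZED COALITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We study rational secret sharing among computationally unbounded players on an asynchronous channel. Moses and Pandu Rangan [1] gave an m-out-of-n scheme that needs k+1 honest players. Their theorem asserts resilience to coalitions of fewer than k players, and only ε-resilience up to size m−1.*

*We give a scheme with no honest players in which no member of any coalition of at most m−1 players gains anything by deviating. It has a non-interactive dealer, perfect privacy and shares of bounded polynomial length. As in [1], the secret must be hard enough to guess, a player who misses the secret receives a fixed utility, and a player who learns it weakly prefers that those outside her coalition do not. The dealer must know the distribution of the secret.*

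*The scheme makes two concessions. Reconstruction fails with an arbitrarily small probability δ, and a player who is left waiting keeps a provisional guess. We prove that neither concession can be avoided.*

## 1. INTRODUCTION

### 1.1. Background

An *m-out-of-n* secret sharing scheme [2] lets any $m$ players recover a secret about which $m-1$ players know nothing. Halpern and Teague [3] asked whether reconstruction still takes place when each player wants the secret but would rather the others did not have it. The usual remedy is to hide the true game in a sequence of fake ones, so that a player who stops early will probably learn nothing.

When messages are not simultaneous, a difficulty remains at the end. Somebody is the first to know the secret, and she can then try to mislead the others at no risk. Authentication makes success unlikely, but a free attempt with a positive chance of success is still profitable. This is why many information theoretic schemes reach only an ε-equilibrium. Kol and Naor [4] showed that for two players there is no exact equilibrium in which both are certain to learn the secret.

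### 1.2. Our results

We show that an arbitrarily small probability of error removes this obstacle, for every coalition that cannot reconstruct the secret alone. Let the secret take $q$ values. Theorem 1 uses the same condition $D(b)<c_0$ as [1], where $D(b)$ is the largest probability of a secret and $c_0$ is a ratio of utilities. Its class of utilities (Definition 3.2) contains the three-valued utilities of [1].

| | Theorem 1 of [1], as stated | Theorem 1 here |
|---|---|---|
| Honest players | $k+1\ge3$ | none |
| Exact resilience | size below $k$ | size up to $m-1$ |
| Strictness | with probability $(k+1)/n$ | in messages, for all these coalitions* |
| Expected rounds | $\Omega\big(qn/(c_0-D(b))\big)$ | $O\big(1/(c_0-D(b))\big)$ |
| Share length | unbounded | bounded and polynomial** |
| Channel | broadcast | broadcast or point-to-point |
| Error | $0$ | at most $\delta$, for any $\delta>0$ |
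| Provisional guesses | no | yes |
| Dealer uses all of $D$ | no | yes |

\* If $q\ge\max\{3,m\}$ and the utilities are competitive (Definition 3.2).

\*\* In $n$, $\log q$, $\log(1/\delta)$ and $1/(c_0-D(b))$, for $\delta$ at most the bound $\delta_0$ of Section 4.

Theorem 2 gives guarantees against malicious players. For general learning preferring utilities it gives approximate resilience only. Theorem 3 shows that, when exclusive knowledge is strictly preferred, no terminating scheme is exactly resilient to coalitions of size $m-1$ with error zero, or with small error and no provisional guesses.

### 1.3. Organization

Section 2 compares our work with earlier results, and Section 3 fixes the model. Section 4 presents the protocol and the main theorem. Section 5 treats malicious players, Section 6 proves the impossibility results, and Section 7 lists open questions. Appendix A proves four claims used in Section 4.

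## 2. RELATED WORK

In [1], honest players release a mask and an indicator, both shared with threshold $k$. We keep the order in which a candidate is opened before its indicator, but we use none of that paper's results. In particular, we do not rely on its claim for coalitions of size $k$ or more. Such a coalition, if its members hold long shares, can interpolate every indicator in advance and stay silent in the true game.

In [4], Kol and Naor obtain a strict equilibrium with simultaneous broadcast and an ε-equilibrium without it. In [6], Zhang and Liu obtain unconditional resilience to coalitions of size $m-1$ on point-to-point networks, again up to ε. In [5], Fuchsbauer, Katz and Naccache handle such coalitions asynchronously, but for computationally bounded players.

In [7], Dani, Movahedi and Saia obtain an exact Nash equilibrium for $n$-out-of-$n$ sharing with $n\ge3$, on a synchronous, non-simultaneous network. Their scheme has no error and allows all learning preferring utilities, but the guarantee concerns a single deviator. Resilience to coalitions was studied in [9]. Its asynchronous development in [10] needs more than three times as many players as the coalition has members for its exact results.

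In [8], Ong, Parkes, Rosen and Vadhan already accept a small failure probability in return for an exact equilibrium. They assume an honest minority. We know of no earlier scheme for unbounded players and non-simultaneous channels that is exactly resilient to half or more of the active players.

Several of our ingredients are borrowed. The hidden true game comes from [3, 9, 11]. The delayed indicator and the rule of keeping the latest candidate are used in [5], and the authentication is in the style of [13]. Using a rare event to create incentives is an old idea in game theory [14, 15]. Our contribution is the particular rare event, called the void mode below, and the proof that it deters all coalitions at once.

## 3. DEFINITIONS AND ASSUMPTIONS

The secret $y$ lies in $Y=\mathbb Z_q$, where $q\ge2$. Its distribution $D$ has full support, and $b$ is a most likely value. Reconstruction is run by a set $A\subseteq\{1,\dots,n\}$ of at least $m$ *active* players.

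### 3.1. Definitions

**Definition 3.1**: A scheme is an *m-out-of-n scheme with error at most δ* if the following hold.

- Any $m-1$ shares are independent of $y$.
- For every active set and every schedule, if all active players follow the protocol, then all of them output $y$ with probability at least $1-\delta$. The probability includes the choice of $y$.

**Definition 3.2**: A *coalition* is a nonempty set $C\subsetneq A$, and $B=A\setminus C$ is its set of *outsiders*. A player is *right* if she outputs $y$. A member $i\in C$ who is not right receives $U_i^-$. If she is right, she receives $u_{i,C}(W)$, where $W\subseteq B$ is the set of outsiders who are right. The function $u_{i,C}$ is non-increasing under inclusion, and
$$U_i^-<U_i\le u_{i,C}(W)\le U_i^+ .$$
The utilities are *competitive with gap* $d>0$ if, for every $C$, $i\in C$ and $j\in B$, some $W$ satisfies $u_{i,C}(W)-u_{i,C}(W\cup\{j\})\ge d$.

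The *three-valued* utilities of [1] have $u_{i,C}(\emptyset)=U_i^+$ and $u_{i,C}(W)=U_i$ otherwise. They are competitive whenever $U_i^+>U_i$ for all $i$.

**Definition 3.3**: A protocol is *t-resilient* if no joint strategy of a coalition of size at most $t$ gives any member more expected utility than she receives when everybody follows the protocol. It is *strict in messages* if, in addition, every member is strictly worse off under each such strategy that, with positive probability, withholds or alters a message prescribed for an outsider.

**Definition 3.4**: A $t$-resilient protocol is *immune to backward induction* if resilience still holds conditioned on any view of the coalition that has positive probability under the protocol. This is the property argued in [1] and called *everlasting* in [4].

**Definition 3.5**: An outsider is *tricked* if she confirms a value other than the one she would have confirmed had nobody deviated. A protocol *tolerates* $U^f$ if it stays resilient when members receive a bonus between $0$ and $U^f$ whenever an outsider is tricked. The incentive to mislead was introduced in [12]. As in [1], we count only values that the victim accepts as final.

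### 3.2. Assumptions

1. The dealer is honest, acts once, and knows $D$ and the constant $c_0$ defined below. The active players know $A$.
2. Messages travel by broadcast or point-to-point. They identify their sender and are eventually delivered. There are no clocks, so a prescribed algorithm acts only at the start and when a message arrives.
3. A coalition has unlimited computing power and pools its shares. It reads every message as soon as it is sent, chooses the schedule, and may send different messages to different players. It observes nothing else about the outsiders.
4. Each player keeps a private *guess*, which she may overwrite until she *confirms* it and stops. Her output is her last guess, even if she waits forever. Conventions of this kind appear in [5, 10].

## 4. OUR PROTOCOL

The dealer secretly chooses one of two modes. In the *regular* mode, the players open candidates one at a time until an indicator shows that the latest is the secret. A closing stage then delivers the secret once more.

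In the *void* mode, which has probability $\delta$, the shares are unrelated to the secret. Each player's candidates carry a private random shift, and the closing stage hands out guesses that tend to differ from one another.

The protocol has parameters $\beta$, $\delta$, $R$ and a prime $p$, which are fixed below. For $o\in Y^n$, let $f(o)$ be the number of distinct entries of $o$. Define
$$D'(v)=\frac{D(v)-\delta/q}{1-\delta},\qquad \pi(r)=\beta(1-\beta)^{r-1}\ \ (1\le r<R),\qquad \pi(R)=(1-\beta)^{R-1}.$$

Table 1. The dealer's algorithm

> **Dealer($y$)**
>
> 1. **Choose the mode.** It is void with probability $\delta/(qD(y))$ and regular otherwise.
> 2. **Choose the values.** Draw $y_1,\dots,y_R$ independently from $D'$.
>    - *Regular:* draw $l$ from $\pi$ and replace $y_l$ by $y$. Set $e_j=0$ and $o_j=y$ for all $j$.
>    - *Void:* with probability $1/2$ set $l=R$, and otherwise draw $l$ from $\pi$. Independently, draw $e\in Y^n$ uniformly and draw $o\in Y^n$ with probability proportional to $f(o)$.
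>
>    Define vectors $x_1,\dots,x_R\in Y^n$ by $x_{r,j}=y_r+e_j$.
> 3. **Create $2R+1$ items.** Add a fresh uniform pad from $Y^n$ to each of $x_1,\dots,x_R,o$, and give player $j$ the $j$th entry of every pad. Read each padded vector as an integer in base $q$, and hence as an element of $GF(p)$. The other $R$ items are the indicators $\mathbf 1[r=l]$.
> 4. **Share the items.** Share each item independently with Shamir's $m$-out-of-$n$ scheme over $GF(p)$.
> 5. **Authenticate.** For every Shamir share $\sigma$ of player $i$ and every $j\ne i$, draw a fresh uniform key $(\alpha,\mu)\in GF(p)^2$. Give the key to $j$ and the tag $\alpha\sigma+\mu$ to $i$. We call $\alpha$ the *slope*.

Table 2. The algorithm of player $j$

> Messages are labelled with their stage. Only the first message from each sender with a given label counts, and it is examined when that stage is reached.
>
> **To open an item:** Send every other active player your share and the tag meant for her. Wait for the corresponding messages from all of them. If any is malformed or has a wrong tag, do nothing further. Otherwise interpolate from the shares of the $m$ lowest-numbered active players. For a vector item, take the $j$th base-$q$ digit of the result and subtract your pad.
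>
> **Start** with a uniformly random guess.
>
> **Game $r=1,2,\dots$**
> - *Stage 1.* Open $x_r$ and make the result your guess.
> - *Stage 2.* Send "ready" to all other active players, and wait for "ready" from all of them.
> - *Stage 3.* Open the $r$th indicator. If it equals $1$, or if $r=R$, go to the closing stage. Otherwise play the next game.
>
> **Closing stage.** Open $o$, make the result your guess, and confirm it.

**Protocol Analysis**

In the void mode every guess is right with probability $1/q$. A player can then hope only that, if she is lucky, the outsiders are not. The closing values help her, because they collide with her own value less often than independent guesses would. She therefore wants the outsiders to finish.

A coalition in the regular mode can never exclude the void mode. A failed forgery leaves its target unfinished, so an attempt is no longer free. We choose the parameters so that its cost exceeds its benefit. The extra weight on $l=R$ protects the last game in the same way.

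**The values of the parameters:**

As in [1, 4], let
$$c_0=\min_i\frac{U_i-U_i^-}{U_i^+-U_i^-}.$$
Choose $0<\beta\le\beta_0$ and $0<\delta\le\delta_0$, where
$$\beta_0=\frac{c_0-D(b)}3,\qquad \delta_0=\min\Big\{\beta,\ q\min_vD(v),\ \frac1{n\log_2q}\Big\}.$$
Put $\gamma=\delta q^{-5n}/8$. Let $R$ be the least integer with $(1-\beta)^{R-1}\le\gamma$. Let $p\ge n/\gamma$ be prime, and put $\eta=n/p\le\gamma$. Then $p>q^n>n$, and all the distributions in Table 1 are well defined.

By Bayes' rule, the void mode has probability $\delta$. The secret is uniform in the void mode and has distribution $D'$ in the regular mode. Also, $D'(v)\le D(v)+\delta$ for all $v$.

**Theorem 1.** *Let $2\le m\le n$, let the utilities be as in Definition 3.2, and suppose that $D(b)<c_0$. Under the assumptions of Section 3.2, for $0<\beta\le\beta_0$ and $0<\delta\le\delta_0$, the scheme above is an m-out-of-n scheme with error at most $\delta$. For every active set it is*

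- *$(m-1)$-resilient, and*
- *immune to backward induction.*

*If also $q\ge\max\{3,m\}$ and the utilities are competitive with gap $d$, then it*

- *is strict in messages, and*
- *tolerates $U^f$, with no extra rounds, provided that $p\ge(n/\gamma)U^f/d$.*

*Let $\kappa=n\log q+\log(1/\delta)$. The number of rounds is $O(1/\beta)$ in expectation and $O(\kappa/\beta)$ at worst. Each share has $O(n\kappa\log p/\beta)$ bits, which is $O(n\kappa^2/\beta)$ for the least prime $p\ge n/\gamma$.*

**Proof** We establish seven statements.

1. The bounds on rounds and share length hold.
2. Any $m-1$ shares are independent of the secret.
3. The error is at most $\delta$.
4. The protocol is $(m-1)$-resilient.
5. It is immune to backward induction.
6. It is strict in messages, under the extra hypotheses.
7. It tolerates $U^f$, under the extra hypotheses.

For (1), we have $R=O(\log(1/\gamma)/\beta)=O(\kappa/\beta)$. A prescribed run has $3l+1$ stages, and $E[l]\le1/\beta+\delta R$. This is $O(1/\beta)$ because $\delta\kappa=O(1)$. A player holds $O(n)$ field elements per item.

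For (2), fix the values of step 2 and consider one item. The pads held by $m-1$ players are uniform. Given all pads, their Shamir shares are uniform. Their keys are independent and uniform. Each of their tags is either determined by these data or masked by a fresh $\mu$ that they do not hold. Hence their data for each item have a distribution that does not depend on the values, and different items use independent randomness.

For (3), if everybody follows the protocol, then player $j$ confirms $o_j$ under every schedule. In the regular mode $o_j=y$.

For (4), fix a coalition $C$ with $|C|\le m-1$, a member $i$, and a joint strategy, including the schedule. By averaging, we may take the strategy to be deterministic. We may also assume that $i$ outputs some $\hat y\in Y$, since guessing is never worse than abstaining. Rescale so that $U_i^-=0$ and $U_i^+=1$. Then $u=u_{i,C}$ takes values in $[c_0,1]$.

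Write $P_1,E_1$ for probability and expectation in the regular mode, and $P_0,E_0$ in the void mode. Let $K$ be the set of outsiders who never confirm, and put
$$L=u(B\setminus K)-u(B)\ge0,\qquad S=\{o_j:j\in C\},\qquad \xi=\big(l,\ (x_{r,j})_{r\le R,\,j\in C},\ (o_j)_{j\in C}\big).$$

The *ideal run* uses the same shares and the same strategy, but its outsiders reject every message other than the prescribed one. Let $K'$ and $L'$ be the values of $K$ and $L$ in that run. Let $F$ be the event that, in the actual run, an outsider completes a stage after accepting a false share. Outside $F$ the two runs coincide.

Let $\omega$ consist of the padded vectors, the non-constant coefficients of the Shamir polynomials, the slopes and the tags. Let $Z$ consist of the mode, the secret, the values of step 2, and all of $\omega$ except the slopes held by outsiders.

Finally, let $\Gamma$ be $i$'s expected gain in the regular mode and $\Lambda$ her expected loss in the void mode, both relative to prescribed play. Appendix A proves the following claims.

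**Claim 1.** *The messages, $\hat y$, $K$ and $K'$ are functions of $(\xi,\omega)$, and these functions are the same in both modes. Every function $h\ge0$ of $(\xi,\omega)$ satisfies*
$$E_0[h]\ge\tfrac12q^{-2n}\,E_1\big[(1+\gamma^{-1}\mathbf 1[l=R])\,h\big].$$

**Claim 2.** *$Z$ determines $K'$, the messages of the ideal run and $i$'s output in it. Moreover, $\Pr(F\mid Z)\le\eta\,\mathbf 1[K'\ne\emptyset]$.*

**Claim 3.** *$\Lambda\ge q^{-3n}E_0[(q-|S|)L]$. Under the extra hypotheses, also $\Lambda\ge q^{-3n}d\,P_0(K\neq\emptyset)$.*

**Claim 4.** *$\Gamma\le E_1[(2\gamma+\mathbf 1[l=R])L]$.*

Apply Claim 1 to $h=(q-|S|)L$. In the regular mode $|S|=1$, so $h\ge L$ there. Since $\delta q^{-5n}=8\gamma$, Claim 3 gives
$$\delta\Lambda\ge E_1\big[(4\gamma+4\cdot\mathbf 1[l=R])L\big].$$
By Claim 4, $\Gamma\le\delta\Lambda/2$. As $\Lambda\ge0$, the overall gain of player $i$ is
$$(1-\delta)\Gamma-\delta\Lambda\le-\delta\Lambda/2\le0.\tag{I}$$

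For (5), suppose that some continuation were profitable after a view of positive probability. The coalition could follow the protocol and switch to that continuation only upon seeing this view. That strategy would be profitable overall, contradicting (I).

For (6), Claim 2 and Claim 1 respectively give
$$P_0(K\ne\emptyset)\ge\tfrac12P_0(K'\ne\emptyset),\qquad P_0(K'\ne\emptyset)\ge\tfrac12q^{-2n}P_1(K'\ne\emptyset).$$
Hence, over both modes together,
$$\Pr(K'\ne\emptyset)\le4q^{2n}P_0(K\ne\emptyset).\tag{II}$$
Withholding or altering a prescribed message makes $K'$ nonempty. If this happens with positive probability, then (II) and Claim 3 give $\Lambda>0$, so the gain in (I) is negative.

For (7), rescale $U^f$ and $d$ together with the utilities. An outsider can be tricked only on $F$. By Claim 2, (II) and $\eta U^f\le\gamma d$, the expected bonus is at most
$$4\gamma d\,q^{2n}P_0(K\ne\emptyset)=\tfrac{\delta}{2}\,q^{-3n}d\,P_0(K\ne\emptyset)\le\delta\Lambda/2 .$$
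Adding it to (I) leaves a gain of at most zero. □

## 5. ADDITION OF MALICIOUS PLAYERS

A malicious player may behave arbitrarily. As in [1], she can stop the reconstruction, and we claim no equilibrium in the presence of a player who is going to do so. The following guarantees remain.

**Theorem 2.** *Use the parameters of Theorem 1. Let a coalition $C$ of at most $m-1$ players behave arbitrarily while the outsiders follow the protocol.*

- *(a) The probability that an outsider confirms a wrong value is at most $2\delta$.*
- *(b) For each $i\in C$, the probability that $i$ is right while some outsider is not is at most $D(b)+\beta+3\delta$.*
- *(c) Suppose that $i$'s utility is any function of whether she is right and of which outsiders are right. Suppose that it lies in $[U_i,U_i^+]$ when she is right, is at most $U_i^-$ otherwise, and takes values in an interval of length $M$. Then she gains at most $2\delta M$.*

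**Proof** We use the three cases in the proof of Claim 4. The probability bounds there do not depend on the form of the utilities.

For (a), a wrong confirmation requires the void mode or $F$, and $\delta+\eta\le2\delta$.

The void mode, $F$ and Case 3 together have probability at most $\delta+2\gamma\le2\delta$. In the ideal run of the regular mode, all outsiders are right in Case 1. In Case 2, player $i$ is right with conditional probability at most $g=D(b)+\beta+\delta$. This proves (b).

For (c), replacing the actual run by the ideal run changes the expected utility by at most $\eta M$. The void mode and Case 3 contribute a gain of at most $(\delta+\gamma)M$. Case 1 gives no gain. In Case 2 the conditional expected utility is at most $gU_i^++(1-g)U_i^-\le U_i$, because $g\le c_0$. □

## 6. NECESSITY OF THE TWO CONCESSIONS

Here we consider any $m$-out-of-$n$ scheme, $m\ge2$, with countably many share vectors, whose players are deterministic given their shares and whose prescribed runs contain finitely many messages. Finitely many private coins can be included in the shares. Part (a) adapts the two-player impossibility of Kol and Naor [4] to our model.

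**Theorem 3.** *Let the utilities be three-valued, with $U_i^+>U_i$ for all $i$.*

- *(a) No such scheme with error zero is $(m-1)$-resilient for all active sets.*
- *(b) Suppose that only confirmed values count as outputs and that the error is at most $\delta$. Then some member $i$ of a coalition of size at most $m-1$ can gain at least $\frac{1-\delta}{2}(U_i^+-U_i)-\delta(U_i^+-U_i^-)$.*

**Proof** Split $m$ active players into two nonempty sides, and schedule the sides in alternating turns. In its turn, a side receives everything pending for it, including its internal messages, in a fixed order until nothing remains. The messages it produces for the other side form a *batch*. A batch is determined by that side's shares and the earlier batches.

For (a), call a side *sure* if its shares and the batches so far are consistent with only one secret. By privacy, neither side is sure at the start. Since there is no error, both are sure once the batches have become empty. Let $k\ge1$ be least such that, in some run, some side $C$ is sure after $k$ batches. The sender of batch $k$ learns nothing from it. So $C$ is its receiver, and the other side is not sure.

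Let $(s,\bar s)$ be the shares of the two sides in this run, and let $y$ be the secret. Since the other side is not sure, some possible pair $(s',\bar s)$ gives the same $k$ batches and a secret $y'\ne y$.

Let $C$ deviate only when it holds $s$ and sees these $k$ batches. Its members then output $y$, and they replay their part of the run on $(s',\bar s)$ for as long as the other side's messages agree with that run. They are always right. When the other side holds $\bar s$, which has positive probability, all its players output $y'$. Every member of $C$ therefore gains.

For (b), there is a side $C$ such that, with probability at least $(1-\delta)/2$, the prescribed run is correct and its first confirmation occurs on side $C$. Let $C$ simulate each of its turns before sending anything. As soon as a member would confirm, all members confirm that value, and $C$ sends nothing more, not even the current batch.

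On the event just described, the other side never confirms, and $i$ gains $U_i^+-U_i$. On other correct runs she loses nothing. On incorrect runs she loses at most $U_i^+-U_i^-$. □

## 7. CONCLUSION AND FUTURE WORK

For the utilities of [1], a small error and provisional guesses suffice for exact resilience to every unauthorized coalition, without honest players or computational assumptions. Three questions remain.

- Can exact resilience be kept when a player who misses the secret also cares who learns it?
- Can the dealer manage with approximate knowledge of $D$?
- Can the factor $q^{5n}$ in the field size be avoided?

## A. PROOFS OF CLAIMS 1 TO 4

**Proof of Claim 1.** The pads and the key entries $\mu$ are uniform. So $\omega$ is uniform and independent of the mode, the secret and the values of step 2.

All Shamir shares, keys and tags are determined by $(l,\omega)$, and the coalition's pads are determined by $(\xi,\omega)$. An outsider uses her pads only to compute guesses, which never affect her messages. Hence $(\xi,\omega)$ determines all messages in both runs, as well as $\hat y$, $K$ and $K'$.

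It also determines the difference between the digit that an outsider decodes and the true padded digit. We record this for later use:

> (∗) An outsider $j\notin K$ outputs $o_j+a_j$. An outsider $j\in K$ outputs either her initial guess or $y_r+e_j+a_j$ for some $r$. Which alternative applies, the index $r$ and the offset $a_j\in Y$ are all determined by $(\xi,\omega)$.

A value of $\xi$ in the regular mode corresponds to a choice of $l$ and $y_1,\dots,y_R$. It has probability $\pi(l)\prod_rD'(y_r)$. The void mode produces the same value if it draws the same $l$ and the same list, with $e_j=0$ and $o_j=y_l$ for all $j\in C$.

The condition on $e$ has probability $q^{-|C|}$. The condition on $o$ has probability at least $q^{-|C|-1}$, since $1\le f\le q$. The void mode draws $l$ with probability
$$\tfrac12\big(\pi(l)+\mathbf 1[l=R]\big)\ge\tfrac12\pi(l)\big(1+\gamma^{-1}\mathbf 1[l=R]\big),$$
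because $\pi(R)\le\gamma$. Finally, $2|C|+1\le2n$. Summing over $\xi$ and $\omega$ proves the inequality. ♦

**Proof of Claim 2.** The outsiders' slopes are not needed to compute the coalition's shares or the prescribed messages, and the ideal run does not consult them. This gives the first assertion. Given $Z$, these slopes are independent and uniform.

The two runs agree until an outsider $j$ first completes a stage on a false share. In the ideal run, $j$ has the same messages at that stage and never completes it. So $j\in K'$, and $Z$ determines both the stage and the messages.

For each $j\in K'$, fix one message $(\sigma^*,T^*)$ at her last stage whose share differs from the prescribed one, if there is such a message. Let $(\sigma,T)$ be the prescribed share and tag. The false message passes only if $T^*-T=\alpha(\sigma^*-\sigma)$, which has probability $1/p$. A union bound over $K'$ finishes the proof. ♦

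**Proof of Claim 3.** Work in the void mode and condition on $(\xi,\omega)$. This fixes $S$, $K$, $\hat y$ and the offsets.

The vector $(o_j)_{j\notin C}$ has probability proportional to $f(o)$. By (∗), the outputs of the players in $K$ are uniform, independent of one another and independent of $o$. The secret is uniform and independent of all outputs.

Let $W$ be the set of outsiders whose output equals $\hat y$. Let $E^*$ denote expectation when $(o_j)_{j\notin C}$ is made uniform instead. The conditional expected utility of $i$ is then
$$\frac{E^*[f(o)\,u(W)]}{q\,E^*[f(o)]}.$$

For $v\notin S$, let $M_v$ be the event that $o_j\ne v$ for all $j\notin C$. Then
$$f(o)=q-\sum_{v\notin S}\mathbf 1[M_v].$$
Under $E^*$, each $M_v$ has probability $\nu=(1-1/q)^{n-|C|}\ge q^{-(n-1)}$.

For $\rho\in[0,1]^B$, let $\Phi(\rho)$ be the expectation of $u$ on a random set that contains each $j$ independently with probability $\rho_j$. Under $E^*$, the set $W$ is such a set with every probability equal to $1/q$. So $E^*[u(W)]$ does not depend on the strategy.

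Conditioned also on $M_v$, the memberships remain independent. Call their probabilities $\rho^v_j$. They satisfy
$$\rho_j^v=\tfrac1q\quad(j\in K),\qquad \rho^v_j\in\big\{0,\tfrac1{q-1}\big\}\quad(j\notin K),$$
where $0$ occurs exactly when $\hat y-a_j=v$.

Under prescribed play, $K$ is empty, the offsets vanish and $\hat y=o_i\in S$. For every $v\notin S$, all the probabilities then equal $1/(q-1)$. Call this vector $\bar\rho$. The conditional loss from deviating is therefore exactly
$$\frac{\nu}{q\,E^*[f(o)]}\sum_{v\notin S}\big(\Phi(\rho^v)-\Phi(\bar\rho)\big).\tag{III}$$
Since $f\le q$, the leading factor is at least $q^{-n-1}$.

To bound a term of the sum, take independent uniform $\theta_j\in[0,1)$ and set
$$X=\{j\in B:\theta_j<\rho_j^v\},\qquad \bar X=\{j\in B:\theta_j<\tfrac1{q-1}\}.$$
Then $X\subseteq\bar X$, so $u(X)-u(\bar X)\ge0$. The term is the expectation of this difference.

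With probability at least $q^{-2|B|}$, every $\theta_j$ lies in $J=[\frac1q,\frac1{q-1})$. In that case $\bar X=B$ and $X\subseteq B\setminus K$. Hence each term is at least $q^{-2|B|}L$. Since $|B|\le n-1$, the quantity (III) is at least $q^{-3n}(q-|S|)L$.

Now assume the extra hypotheses. The sum is nonempty, because $|S|\le m-1<q$. Suppose that $j\in K$, and choose $W_0$ with $u(W_0)-u(W_0\cup\{j\})\ge d$. Require that $\theta_j\in J$, that $\theta_k<1/(q-1)$ for $k\in W_0$, and that $\theta_k\ge1/(q-1)$ for every other $k\in B$. As $q\ge3$, each requirement has probability at least $q^{-2}$.

When they all hold, $\bar X=W_0\cup\{j\}$ and $X\subseteq W_0$. So (III) is at least $q^{-3n}d$ whenever $K\neq\emptyset$, and it is never negative. Averaging over $(\xi,\omega)$ proves both inequalities. ♦

**Proof of Claim 4.** Work in the regular mode. Here $l,y_1,\dots,y_R$ are independent, each $y_r$ has distribution $D'$, and $y=y_l$. Prescribed play pays $u(B)$. Let $G$ be $i$'s actual utility minus $u(B)$, so that $\Gamma=E_1[G]$.

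*The event $F$.* We first show that $G\le L'$ always. If $K'=B$, then $L'=u(\emptyset)-u(B)$ is the largest possible gain.

Otherwise some outsider confirms in the ideal run, so every outsider reaches the closing stage of that run on prescribed messages. Completing the closing stage causes no further message. The two runs therefore have the same messages, and the outsiders in $B\setminus K'$ confirm $y$ in both. Again $G\le L'$.

Claim 2 gives $E_1[L]\ge(1-\eta)E_1[L']$, since $L=L'$ outside $F$. Using Claim 2 once more,
$$E_1[G\,\mathbf 1_F]\le\eta E_1[L']\le2\gamma E_1[L].\tag{IV}$$

*Outside $F$.* Write $(r,k)$ for stage $k$ of game $r$. Let $\tau$ be the last stage in which some outsider sends a message in the ideal run. It is determined by $Z$. There are three cases.

**Case 1: $\tau=(l,3)$, or $\tau$ is the closing stage.**

Some outsider has received "ready" in game $l$ from all other active players. Hence every outsider has completed stage $(l,1)$ and holds the guess $y$. In the ideal run, this guess can be overwritten only by $o_j=y$. All outsiders are right, and $G\le0$ outside $F$.

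**Case 2: $\tau\in\{(r,1),(r,2)\}$ with $r<R$, or $\tau=(r,3)$ with $r<l$.**

Call this event $H$. For a stage $s$ of game $r$, let $V_s$ consist of the coalition's shares and the messages prescribed for all active players up to and including stage $s$. It includes the earlier indicators, so it determines whether $l\ge r$. If $s=(r,3)$, it also determines whether $l>r$.

The ideal run can be simulated from $V_s$ until an outsider would send a message of a later stage. So $V_s$ determines whether $\tau=s$, and on that event it determines $i$'s output.

By the argument for statement (2) of Theorem 1, the coalition's data for later items carry no information about their values. Thus the distribution of $V_s$ given $(l,y_1,\dots,y_R)$ depends only on $y_1,\dots,y_r$ and on the indicators up to stage $s$.

Condition on a value of $V_s$ for which $\tau=s$ and $H$ occurs. The probability that $l=r$ is $\beta$ if $s$ is $(r,1)$ or $(r,2)$, and it is $0$ if $s=(r,3)$. Given also $l>r$, the secret has distribution $D'$. Hence the probability $t$ that $i$ is right in the ideal run, given $H$, satisfies
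$$t\le\beta+\max_vD'(v)\le D(b)+\beta+\delta=g.$$

If she is right, she gains at most $1-c_0$. Otherwise she loses at least $c_0$. Both events are determined by $Z$, so Claim 2 gives
$$E_1[G\,\mathbf 1_{H\setminus F}]\le\big((1-c_0)t-(1-\eta)c_0(1-t)\big)P_1(H)\le(g+\eta-c_0)P_1(H).$$
This is at most zero, because $g+\eta\le D(b)+3\beta\le c_0$.

**Case 3: $\tau\in\{(R,1),(R,2)\}$.**

This forces $l=R$, so the case has probability at most $\gamma$. No outsider confirms in the ideal run. Outside $F$ we therefore have $K=B$ and $G\le L=\mathbf 1[l=R]\,L$.

Adding the three cases to (IV) gives $\Gamma\le E_1[(2\gamma+\mathbf 1[l=R])L]$. ∎
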